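\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\wB}{\mathbf{w}}
\newcommand{\vB}{\mathbf{v}}
\newcommand{\uB}{\mathbf{u}}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\zB}{\mathbf{z}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\explain}[1]{\text{\small(#1)}}

\title{A Short Proof of the Implicit Bias of Gradient Descent\\ for Logistic Regression with Any Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

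\begin{document}
\maketitle

\begin{abstract}
\citet{wu2023implicit} proved that gradient descent (GD) with \emph{any} constant stepsize minimizes the logistic loss on separable, non-degenerate data. They showed that the iterates diverge along the max-margin direction, while their orthogonal component stays bounded and minimizes an exponential potential at a rate of $\Ocal(1/\log t)$. This paper gives a short, self-contained proof of their theorem. The proof rests on one convexity inequality, in which the whole cost of a large step is a shift in the margins of a comparator. Taking the origin as the comparator gives boundedness. Taking the minimizer of the potential gives last-iterate convergence by a direct induction. No descent lemma, gradient approximation, averaging, or splitting into phases is needed. The same induction improves the $\Ocal(1/\log t)$ rate to a negative power of $t$.
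\end{abstract}

\section{Introduction}
A standard way to analyze \emph{gradient descent} (GD) on a convex function $L$ is to track the distance to a comparator $\uB$. For $\wB_+:=\wB-\eta\nabla L(\wB)$, convexity gives
\begin{equation}\label{eq:textbook}
\|\wB_+-\uB\|^2-\|\wB-\uB\|^2\le 2\eta\big(L(\uB)-L(\wB)\big)+\eta^2\|\nabla L(\wB)\|^2 .
\end{equation}
When the stepsize $\eta$ is small, the descent lemma controls the last term. This control is lost at the \emph{edge of stability} (EoS) \citep{cohen2021gradient}, where $\eta$ is large and the risk oscillates.

\citet[Theorem 4.1]{wu2023implicit} showed that, for logistic regression on separable data, GD nevertheless has the same \emph{implicit bias} for every constant stepsize. Their proof takes eleven lemmas. It bounds the component of the iterates orthogonal to the max-margin direction by following two worst-classified samples. It then treats that component as an inexact GD sequence for a potential $G$, bounds the effective stepsizes from both sides, and proves convergence on average. An approximate descent lemma finally transfers the bound to the last iterate. This suggests a question:
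\begin{center}
\textit{Can a single inequality like \eqref{eq:textbook} give the implicit bias\\ for every stepsize, directly at the last iterate?}
\end{center}

\paragraph{Contributions.}
We show that it can, and prove all four parts of the theorem under the original assumptions. The complete argument is Appendix \ref{app:proof}, which uses no outside result.
\begin{enumerate}[leftmargin=5mm]
\item We give a variant of \eqref{eq:textbook} for the orthogonal component that has no squared-gradient term (Lemma \ref{lem:key}). Boundedness and convergence both follow by comparing two loss values.
\item We obtain a stronger conclusion: the potential gap is $\Ocal(t^{-\varepsilon})$ for an explicit $\varepsilon>0$.
\item We make all constants explicit, and determine in which sense they are polynomial in the problem parameters.
\end{enumerate}

\section{Related Works}
We review the closest papers and indicate which ideas come from them.

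\textbf{Implicit bias.}~
For small stepsizes, convergence to the max-margin direction is due to \citet{soudry2018implicit}, who also identify the limit of the residual on non-degenerate data. \citet{ji2018risk} give another analysis. For the exponential loss with steps that ensure descent, \citet{ji2021characterizing} bound the orthogonal component through its squared distance to the minimizer of $G$. We track the same distance, as do \citet{wu2023implicit}.

\textbf{Edge of stability.}~
From \citet{wu2023implicit} we keep the space decomposition, the margin offset, the lower bound along the max-margin direction, and the deduction of the risk bound. We also keep their observation that a sequence with bounded increments is bounded if it cannot grow above a threshold. We replace their estimates for the orthogonal component, which make up most of their proof.

\citet{wu2024large} introduce a \emph{split comparator}, in which extra margin cancels the last term of \eqref{eq:textbook}. Lemma \ref{lem:key} adapts this idea. Their comparator is fixed, and it yields an average risk bound and an $\Ocal(\log t)$ norm bound. Ours moves with the iterate along the max-margin direction, and its margin shift vanishes with the gradient. These two changes allow it to locate the limit.

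\citet{wu2024large} also show that GD eventually enters a phase of monotone descent, and note that small-stepsize theory then gives the limiting direction. This is a second route to the implicit bias. It requires a phase transition theorem followed by the full small-stepsize analysis, and it does not by itself give a rate for $G$. The transition time and the risk are studied further by \citet{crawshaw2026tight}, \citet{wen2026tight}, and \citet{gong2026improved}. Orthogonal decompositions at large stepsizes are also used by \citet{feng2026adversarial} for adversarial training, and by \citet{tarmoun2026classification}, whose examples include pair-symmetric data. We are not aware of an earlier short proof of the full theorem.

\section{Preliminaries}
Let $(\xB_i,y_i)_{i=1}^n$ be data in $\Rbb^d\times\{\pm1\}$ and put $\zB_i:=y_i\xB_i$. All norms are Euclidean. The risk is
\[
L(\wB):=\sum_{i=1}^n\ell(\la\zB_i,\wB\ra),\qquad \ell(x):=\log(1+e^{-x}),
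\]
and the iterates with stepsize $\eta>0$ are
\begin{equation}\label{eq:gd}\tag{GD}
\wB_0=0,\qquad \wB_{t+1}=\wB_t-\eta\nabla L(\wB_t).
\end{equation}
The loss $\ell$ is convex and decreasing, and $|\ell'(x)|=1/(1+e^x)=1-e^{-\ell(x)}$. Hence, for all $x,r\in\Rbb$,
\begin{gather}
\ell(x-r)\ge \ell(x)+|\ell'(x)|\,r,\label{eq:tangent}\\
\frac{\ell(x)}{1+\ell(x)}\le|\ell'(x)|\le \ell(x)\le e^{-x}.\label{eq:loss}
\end{gather}
The assumptions below are those of \citet{wu2023implicit}.

\begin{assumption}[Linear separability]\label{as:sep}
Some $\wB$ satisfies $\la\zB_i,\wB\ra>0$ for all $i$.
\end{assumption}

\begin{definition}[Margins and support vectors]
Let $\hat\wB$ be the vector of least norm such that $m_i:=\la\zB_i,\hat\wB\ra\ge1$ for all $i$. The max-margin is $\gamma:=1/\|\hat\wB\|$, and the support set is $\Scal:=\{i:m_i=1\}$. The second smallest margin is $\theta:=\gamma\min_{i\notin\Scal}m_i>\gamma$, with $\theta:=\infty$ if every index is in $\Scal$.
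\end{definition}

\begin{assumption}[Regularity]\label{as:reg}
The vectors $\zB_i$ span $\Rbb^d$ and have norm at most $1$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
The vectors $(\zB_i)_{i\in\Scal}$ have the same span as the whole dataset, and $\hat\wB=\sum_{i\in\Scal}\alpha_i\zB_i$ for some $\alpha_i>0$.
\end{assumption}

\subsection{Space Decomposition}
Let $\Pcal(\wB):=\gamma\la\wB,\hat\wB\ra$ be the coordinate along the max-margin direction. Let $\bar\Pcal$ be the orthogonal projection onto the \emph{non-separable subspace} $V:=\hat\wB^\perp$. We write
\[
\wB_t=a_t\hat\wB+\vB_t,\quad\text{where}\quad a_t:=\gamma\Pcal(\wB_t),\quad \vB_t:=\bar\Pcal(\wB_t).
\]
Then $\la\zB_i,\wB_t\ra=m_ia_t+\la\zB_i,\vB_t\ra$, and $1\le m_i\le1/\gamma$.

\begin{definition}[Margin offset]
Let $b:=-\max_{\vB\in V,\,\|\vB\|=1}\min_{i\in\Scal}\la\zB_i,\vB\ra$, with $b:=1$ if $V=\{0\}$. Thus
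\begin{equation}\label{eq:offset}
\min_{i\in\Scal}\la\zB_i,\vB\ra\le-b\|\vB\|\quad\text{for all }\vB\in V.
\end{equation}
\end{definition}

We have $b>0$. Indeed, for a unit vector $\vB\in V$, the numbers $(\la\zB_i,\vB\ra)_{i\in\Scal}$ are not all zero, since the support vectors span $\Rbb^d$. Their sum with the positive weights $\alpha_i$ is $\la\hat\wB,\vB\ra=0$, so one of them is negative. Compactness of the unit sphere gives $b>0$.

\section{Main Results}
Our bounds are stated in terms of three quantities that do not depend on $t$:
\[
W:=\frac{4n+\eta n^2}{2b}+\eta n,\qquad M:=ne^{W},\qquad
\varepsilon:=\min\Big\{\frac{\theta}{\gamma}-1,\ \frac1{2M^3}\Big\}.
\]

\begin{theorem}[Implicit bias with any stepsize]\label{thm:main}
Under Assumptions \ref{as:sep}, \ref{as:reg}, and \ref{as:nondeg}, the iterates \eqref{eq:gd} satisfy the following for every $\eta>0$.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
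\item The risk satisfies
\[L(\wB_t)\le c_1/t,\quad t\ge1,\qquad\text{where } c_1:=2M/(\eta\gamma^2).\]
\item Along the max-margin direction,
\[\Pcal(\wB_t)\ge\log(t)/\gamma+\log(\eta\gamma^2/2)/\gamma,\quad t\ge1.\]
\item The orthogonal component is bounded:
\[\|\bar\Pcal(\wB_t)\|\le c_2:=W,\quad t\ge0.\]
\item The potential $G(\vB):=\sum_{i\in\Scal}e^{-\la\zB_i,\vB\ra}$ on $V$ is strongly convex on bounded sets and has a unique minimizer. Moreover,
\[
G\big(\bar\Pcal(\wB_t)\big)-\min G\le\frac{8M^6}{(1+\eta\gamma^2t/2)^{\varepsilon}}\le\frac{c_3}{\log t},\quad t\ge3,
\qquad\text{where } c_3:=\frac{8M^6}{\varepsilon}\Big(1+\frac{2}{\eta\gamma^2}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:proof}. We compare the statement with Theorem 4.1 of \citet{wu2023implicit}.

\textbf{Rates.}~
Parts (A), (B), (C), and the $c_3/\log t$ bound in (D) are their four conclusions. The power-law bound in (D) is stronger. We have not optimized its exponent, which is small.

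\textbf{Constants.}~
They describe $c_1,c_2,c_3$ as bounded by a polynomial in
\begin{equation}\label{eq:list}
e^\eta,\quad e^n,\quad e^{1/b},\quad 1/\eta,\quad 1/(\theta-\gamma),\quad 1/\gamma,\quad e^{\theta/\gamma}.
\end{equation}
In their proof, this description covers suprema of exponential sums over the ball of radius $W_{\max}:=\max\{4n/b,\eta n^2/b\}+\eta n$, so $e^{W_{\max}}$ counts as polynomial. Our constants meet this standard. We have $W\le W_{\max}$ and $1/\varepsilon\le2M^3+1/(\theta-\gamma)$, so they are bounded by a fixed polynomial in $ne^{W_{\max}}$, $1/\eta$, $1/\gamma$, and $1/(\theta-\gamma)$.

One could instead ask for a single polynomial in \eqref{eq:list} with absolute degree and coefficients. Appendix \ref{app:const} proves this stricter bound for $c_1$ and $c_2$. It shows that for $c_3$ the stricter bound is false, although it holds in each parameter separately.

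\textbf{Strong convexity.}~
They call $G$ strongly convex, which has to be read as on bounded sets. For example, if the support vectors project to $(-\frac12,0)$ and $(\frac12,\pm\frac12)$, then $\partial_2^2G(r,0)\to0$ as $r\to\infty$.

\section{Techniques Overview}
This section outlines the proof. Let $s_t:=\sum_i|\ell'(\la\zB_i,\wB_t\ra)|$, which is at most $n$ and bounds the gradient norm.

\paragraph{Step 1: $a_t$ grows.}
By \eqref{eq:offset}, some support vector has margin at most $a_t$. That sample alone increases $e^{a_t}$ by a constant in every step.

\paragraph{Step 2: a large step is a margin shift.}
When we expand $\|\vB_{t+1}-\vB\|^2$, the quadratic term is at most $\eta^2s_t^2$. Like the linear term, this is a sum over the samples with weights $|\ell'|$. We merge the two sums \emph{before} using convexity. It follows that $\vB_t$ moves toward $\vB$ whenever $L(\wB_t)$ exceeds the loss of $a_t\hat\wB+\vB$ with all margins lowered by $\eta s_t/2$.

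\paragraph{Step 3: compare with the origin.}
The shift costs the comparator at most $\eta n/2$ in margin, whereas $\vB_t$ costs some support vector at least $b\|\vB_t\|$. So $\|\vB_t\|$ cannot grow once it is large.

\paragraph{Step 4: compare with the minimizer.}
After Step 3, the shift is $\Ocal(e^{-a_t})$. To leading order, the two losses are then $e^{-a_t}G(\vB_t)$ and $e^{-a_t}\min G$. The squared distance to the minimizer therefore contracts by a fraction of order $e^{-a_t}$, up to a smaller error. In the same step $a_t$ increases by $\Ocal(e^{-a_t})$, so a bound proportional to $e^{-\varepsilon a_t}$ passes from $t$ to $t+1$. Because progress is measured by $a_t$, we need no upper bound on $a_t$ in terms of $t$ and no sums of errors.

\section{Conclusion}
One comparator inequality, applied at two points, gives the implicit bias of GD for logistic regression with any constant stepsize. It also gives a power-law rate in the non-separable subspace. We have not addressed the sharp exponent in this rate or the removal of Assumption \ref{as:nondeg}.

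\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
Let $p_{t,i}:=|\ell'(\la\zB_i,\wB_t\ra)|\in(0,1)$ and $s_t:=\sum_ip_{t,i}$, so that $\wB_{t+1}-\wB_t=\eta\sum_ip_{t,i}\zB_i$. In particular, $a_{t+1}-a_t=\eta\gamma^2\sum_ip_{t,i}m_i$. From $1\le m_i\le1/\gamma$, $\|\zB_i\|\le1$, and \eqref{eq:loss}, we get
\begin{equation}\label{eq:steps}
\eta\gamma^2s_t\le a_{t+1}-a_t\le\eta s_t,\qquad
\|\vB_{t+1}-\vB_t\|\le\eta s_t,\qquad
s_t\le\min\{n,L(\wB_t)\}.
\end{equation}

\subsection{Growth in the Max-Margin Subspace}
\begin{proof}[Proof of (B)]
By \eqref{eq:steps}, $a_t\ge a_0=0$. By \eqref{eq:offset}, some $i\in\Scal$ has $\la\zB_i,\wB_t\ra\le a_t$, so $s_t\ge1/(1+e^{a_t})\ge e^{-a_t}/2$. Hence $e^{a_{t+1}}\ge e^{a_t}(1+\eta\gamma^2s_t)\ge e^{a_t}+\eta\gamma^2/2$, and
\begin{equation}\label{eq:growth}
e^{a_t}\ge1+\eta\gamma^2t/2.
\end{equation}
Part (B) follows because $\Pcal(\wB_t)=a_t/\gamma$.
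\end{proof}

\subsection{A Comparator Inequality}
\begin{lemma}[Shifted comparator]\label{lem:key}
For every $t\ge0$ and $\vB\in V$,
\[
\frac{\|\vB_{t+1}-\vB\|^2-\|\vB_t-\vB\|^2}{2\eta}\le\sum_{i=1}^n\ell\Big(m_ia_t+\la\zB_i,\vB\ra-\frac{\eta s_t}{2}\Big)-L(\wB_t).
\]
\end{lemma}
\begin{proof}
Expand the square. Since $\vB_t-\vB\in V$ and $\|\vB_{t+1}-\vB_t\|^2\le\eta^2s_t\sum_ip_{t,i}$, the left side is at most
\[
\sum_{i=1}^np_{t,i}\,r_i,\qquad\text{where } r_i:=\la\zB_i,\vB_t-\vB\ra+\frac{\eta s_t}{2}.
\]
Apply \eqref{eq:tangent} to the $i$-th term, with $x=\la\zB_i,\wB_t\ra$ and $r=r_i$.
\end{proof}

\subsection{Boundedness in the Non-Separable Subspace}\label{app:bounded}
\begin{proof}[Proof of (C) and (A)]
Put $K:=\eta n/2$ and $x:=a_t-K$, so that $W=n(2+K)/b+\eta n$. Since $\ell(x)\le\ell(-K)\le1+K$, \eqref{eq:loss} gives $|\ell'(x)|\ge\ell(x)/(2+K)$. If $b\|\vB_t\|\ge n(2+K)$, then
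\begin{align*}
L(\wB_t)&\ge\ell\big(a_t-b\|\vB_t\|\big)&&\explain{by \eqref{eq:offset}}\\
&\ge\ell(x)\Big(1+\frac{b\|\vB_t\|-K}{2+K}\Big)\ge n\,\ell(x)&&\explain{by \eqref{eq:tangent}}\\
&\ge\sum_{i=1}^n\ell\big(m_ia_t-\eta s_t/2\big).&&\explain{since $m_ia_t\ge a_t$ and $s_t\le n$}
\end{align*}
In this case Lemma \ref{lem:key} with $\vB=0$ gives $\|\vB_{t+1}\|\le\|\vB_t\|$. Otherwise, $\|\vB_{t+1}\|\le\|\vB_t\|+\eta n\le W$ by \eqref{eq:steps}. As $\vB_0=0$, induction gives (C).

Every margin $\la\zB_i,\wB_t\ra$ is now at least $a_t-W$, so
\begin{equation}\label{eq:risk}
s_t\le L(\wB_t)\le Me^{-a_t}.
\end{equation}
Together with \eqref{eq:growth}, this gives (A).
\end{proof}

\subsection{Convergence in the Non-Separable Subspace}\label{app:conv}
\begin{proof}[Proof of (D)]
We use only two facts about $W$: that $\|\vB_t\|\le W$, and that $W\ge2n/b+\eta n$. The second implies that $\eta$, $e^{\eta n}$, $W$, and $1/b^2$ are all at most $e^W\le M$.

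\paragraph{Step 1: the potential.}
For $\vB\in V$ and a unit vector $\uB\in V$, \eqref{eq:offset} gives
\[
b^2e^{-\|\vB\|}\le\uB^\top\nabla^2G(\vB)\uB=\sum_{i\in\Scal}e^{-\la\zB_i,\vB\ra}\la\zB_i,\uB\ra^2\le ne^{\|\vB\|}.
\]
So $G$ is strongly convex on bounded sets. If $\|\vB\|\ge W$, then $G(\vB)\ge e^{b\|\vB\|}>n\ge G(0)$. Hence $G$ has a unique minimizer $\vB_*$, and $\|\vB_*\|\le W$. On the ball of radius $W$, the eigenvalues of the Hessian lie in $[M^{-2},M]$. With $D_t:=\|\vB_t-\vB_*\|^2$, Taylor's theorem at $\vB_*$ gives
\begin{equation}\label{eq:quad}
\frac{D_t}{2M^2}\le G(\vB_t)-G(\vB_*)\le\frac{MD_t}{2}.
\end{equation}

\paragraph{Step 2: the two losses.}
Fix $t$ and let $q:=e^{-a_t}$, so that $q\le q^\varepsilon\le1$. The chord bound for the convex function $s\mapsto e^{\eta s/2}$ on $[0,n]$, together with \eqref{eq:risk}, gives
\[e^{\eta s_t/2}\le1+(s_t/n)\,e^{\eta n/2}\le1+M^2q^\varepsilon.\]
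Recall that $\ell(x)\le e^{-x}$, that $m_i=1$ on $\Scal$, and that $m_i\ge1+\varepsilon$ off $\Scal$. Since $G(\vB_*)\le G(\vB_t)\le M$, the comparator loss satisfies
\[
\sum_{i=1}^n\ell\Big(m_ia_t+\la\zB_i,\vB_*\ra-\frac{\eta s_t}2\Big)
\le(1+M^2q^\varepsilon)\,q\,\big(G(\vB_*)+Mq^\varepsilon\big)
\le q\big(G(\vB_*)+3M^3q^\varepsilon\big).
\]
For the loss of the iterate, keep only the support vectors and use $\log(1+r)\ge r-r^2$ for $r\ge0$:
\[
L(\wB_t)\ge\sum_{i\in\Scal}\log\big(1+qe^{-\la\zB_i,\vB_t\ra}\big)\ge qG(\vB_t)-q^2G(\vB_t)^2\ge q\big(G(\vB_t)-M^3q^\varepsilon\big).
\]
Insert both bounds into Lemma \ref{lem:key} with $\vB=\vB_*$, and apply \eqref{eq:quad}. With $h:=\eta q/(2M^2)\le1/2$, we obtain
\begin{equation}\label{eq:rec}
D_{t+1}\le D_t+2\eta q\Big(4M^3q^\varepsilon-\frac{D_t}{2M^2}\Big)=(1-2h)D_t+h\cdot16M^5e^{-\varepsilon a_t}.
\end{equation}

\paragraph{Step 3: induction.}
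We claim that $D_t\le16M^5e^{-\varepsilon a_t}$ for all $t$. (This is an induction in the style of \citet{chung1954}, with $a_t$ in place of $\log t$.) The claim holds at $t=0$, since $D_0\le W^2\le M^2$. By \eqref{eq:steps}, \eqref{eq:risk}, and $\varepsilon\le1/(2M^3)$, we have $\varepsilon(a_{t+1}-a_t)\le\varepsilon\eta Mq\le h$. So if the claim holds at $t$, then \eqref{eq:rec} gives
\[
D_{t+1}\le(1-h)\cdot16M^5e^{-\varepsilon a_t}\le16M^5e^{-\varepsilon a_t-h}\le16M^5e^{-\varepsilon a_{t+1}}.
\]
The first bound in (D) follows from the claim, \eqref{eq:quad}, and \eqref{eq:growth}. The second follows from $t^\varepsilon\ge\varepsilon\log t$ and from $r^\varepsilon\le1+r$ with $r=2/(\eta\gamma^2)$.
\end{proof}

\section{On the Size of the Constants}\label{app:const}
This appendix is not used in the proof of Theorem \ref{thm:main}. It settles the stricter readings of ``polynomial in \eqref{eq:list}''.

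\begin{proposition}
Consider the constants for which the bounds $c_1/t$, $c_2$, and $c_3/\log t$ in Theorem \ref{thm:main} hold.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item One can choose $c_1$ and $c_2$ below a fixed polynomial in $n$, $\eta$, $1/\eta$, $1/b$, and $1/\gamma$.
\item One can choose $c_3$ so that, when any one of $\eta$, $n$, $b$, $\gamma$, $\theta$ varies and the others are fixed, it is polynomially bounded in \eqref{eq:list}.
\item No fixed polynomial in \eqref{eq:list} is a valid choice of $c_3$ for all datasets and stepsizes.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The claim is clear for $c_2=W$. For $c_1$ we use the two-phase argument of \citet{wu2024large}, with a direct descent analysis of the second phase as in \citet{crawshaw2025constant} and \citet{crawshaw2026tight}. Write $L_t:=L(\wB_t)$ and $\lambda:=1/(1+2\eta)$, and let $\tau$ be the first time at which $L_\tau\le\lambda$. By \eqref{eq:loss}, $s_t\ge L_t/(1+L_t)$, so $s_t\ge\lambda/2$ for $t<\tau$. For such $t$, \eqref{eq:steps} and \eqref{eq:risk} give $\lambda<Me^{-\eta\gamma^2\lambda t/2}$. Therefore
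\[\tau\le1+\frac{2\log(M/\lambda)}{\eta\gamma^2\lambda}.\]

Suppose that $L_t\le\lambda$. In the next step, each margin moves by at most $\eta s_t\le1/2$. Since $\ell''(x+r)\le|\ell'(x+r)|\le e^{|r|}|\ell'(x)|$, we have $\|\nabla^2L\|\le e^{1/2}s_t\le1/\eta$ along that step. Also, $\|\nabla L(\wB_t)\|\ge\gamma s_t\ge\gamma L_t/2$. Taylor's theorem gives $L_{t+1}\le L_t-\eta\gamma^2L_t^2/8$, and so $1/L_{t+1}\ge1/L_t+\eta\gamma^2/8$.

It follows that $tL_t\le16/(\eta\gamma^2)$ for $t\ge2\tau$. For $t<2\tau$, we have $tL_t\le2\tau n\,\ell(-W)\le2\tau n(1+W)$. Both bounds are polynomial, because $\log M=\log n+W$.

(ii) The radius $W$ is affine in $\eta$ and in $1/b$, so only the dependence on $n$ needs an argument. Summing \eqref{eq:steps} gives $\|\vB_t\|\le a_t/\gamma^2$. In Appendix \ref{app:bounded}, the condition $\|\vB_t\|\ge K/\gamma^2$ therefore forces $x\ge0$, and hence $|\ell'(x)|\ge\ell(x)/2$. The argument there then gives $\|\vB_{t+1}\|\le\|\vB_t\|$ as soon as also $b\|\vB_t\|\ge K+2n$. Consequently,
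\[\|\vB_t\|\le W':=\max\{K/\gamma^2,\ (K+2n)/b\}+\eta n\quad\text{for all }t.\]
This radius is linear in $n$ and at least $2n/b+\eta n$. So \eqref{eq:risk} and Appendix \ref{app:conv} hold with $\min\{W,W'\}$ in place of $W$, which proves (ii).

(iii) For $n\ge3$, take $n-2$ copies of $(\frac12,\frac12)$, one copy of $(\frac12,-\frac12)$, and one copy of $(1,0)$, all with label $1$. The assumptions hold, with $\hat\wB=(2,0)$, $\gamma=b=\frac12$, and $\theta=1$. The second coordinate of $\wB_1$ is $\eta(n-3)/4$, and each later step lowers it by at most $\eta/2$. Hence
\[G(\vB_3)-\min G\ge e^{\eta(n-7)/8}-n.\]
For $\eta=n\to\infty$, this is $e^{\Omega(n^2)}$, whereas any fixed polynomial in \eqref{eq:list} is $e^{\Ocal(n)}$.
\end{proof}

\end{document}
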